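\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lesssim}

\begin{document}
\title{The Evaluation Cost of Quadratic Convergence at Singular Convex Minimizers of Finite Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Wang derived from optimal control an iteration that remains defined when the Hessian is singular. If the Hessian is singular at the minimizer itself, the speed of Newton's method is lost. We determine, up to a constant factor, what it costs to recover it. Let $f$ be smooth and convex, and let $f-\min f$ vanish to finite order along every line through the minimizer, as it does when $f$ is analytic and the minimizer is unique. Let $n$ be the number of distinct orders that occur. We give an algorithm based on dithered controls that converges from every initial point with a compact sublevel set and eventually squares the gradient norm with fewer than $800n$ evaluations of $(f,\nabla f,\nabla^2f)$. This count depends neither on the dimension nor on how large the orders are, and the algorithm is not told $n$ or the orders. Conversely, for $n\ge2$, every deterministic method using derivatives up to order $p$ has convergence order at most $(2p+2)^{3/n}$ per evaluation on some such analytic function on a cube. The optimal order of deterministic second-order methods is therefore $1+\Theta(1/n)$. The results are asymptotic and assume exact arithmetic.
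\end{abstract}

\section{Introduction}

Newton's method doubles the number of correct digits with each evaluation of the gradient and Hessian, provided that the Hessian at the minimizer is invertible. Attempts to remove this proviso go back to Schr\"oder's treatment of multiple roots in one variable \cite{schroder}. In several variables the difficulty is greater, because the objective may be flat to different orders in different unknown directions.

Zhang and Wang \cite{zw} obtain an optimization method from an optimal control problem (OCP). Their aim is a method that is stable, is as fast as Newton's, and tolerates singular Hessians, but their rate analysis requires a positive second derivative at the minimizer. Other methods have related limitations. Superlinear convergence of regularized Newton methods is known under an error bound or a H\"older variant with restricted exponent \cite{lfqy,rb,lw}, and it fails already for $x^4$. Tensor methods are superlinear under uniform convexity of degree $m$ if they use derivatives of order greater than $m-1$ \cite{dn,wlhc}. Deflation \cite{lvz} also needs higher derivatives as the singularity deepens. A superlinear endgame has recently been given for polynomial systems of corank one \cite{kkz}.

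We ask how many gradient and Hessian evaluations one doubling of the correct digits requires at a singular convex minimizer. Suppose that $f$ is smooth and that $f-\min f$ vanishes to finite order along every line through the minimizer. We call these orders the \emph{contact orders}. For deterministic methods, the worst-case answer is proportional to the \emph{number of distinct} contact orders. The dimension, the rank defect and the size of the orders do not enter. The lower bound holds even if the method has unlimited memory, knows the orders, and evaluates derivatives of any fixed order. We know of no earlier upper bound that is independent of both dimension and degeneracy, and of no earlier lower bound of this kind.

Several ingredients are classical. The normal form in Lemma \ref{normal} is essentially due to Schulz \cite{schulz}, and we include its short proof. Smoothing by dither comes from control theory \cite{zs}, and the elimination step is the conjugation of directions \cite{hs}. The lower bound uses an adversary that changes the function while preserving its past answers, as in \cite{bww,ny}.

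Section II introduces the dithered control and the estimates behind it. Section III presents the algorithm and proves the upper bound. Section IV proves the lower bound, and Section V concludes.

\section{Resolve singular problems by using dithered control}

\begin{assumption}\label{ass}
The set $\Omega\subset\mathbb R^d$ is open and convex, and $f\in C^\infty(\Omega)$ is convex with a minimizer $x_*\in\Omega$. For every $v\ne0$, the function $s\mapsto f(x_*+sv)-f(x_*)$ vanishes at $0$ to a finite order $m(v)$.
\end{assumption}

The minimizer is then unique. For a convex analytic function, uniqueness conversely implies that every $m(v)$ is finite.

A method knows $\Omega$ and learns about $f$ through \emph{evaluations}. Each evaluation returns $f$, $\nabla f$ and $\nabla^2f$ at one chosen point of $\Omega$. If $e_k$ is the least distance from $x_*$ to the first $k$ evaluated points, the \emph{order per evaluation} is $\liminf_k(\ln^+(1/e_k))^{1/k}$. Thus a method that doubles the correct digits every $K$ evaluations has order $2^{1/K}$.

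The OCP of \cite{zw} is
\begin{align}
\min_u\ \sum_{k=0}^N[f(x_k)+u_k'Ru_k]+f(x_{N+1}),\qquad x_{k+1}=x_k+u_k. \label{ocp}
\end{align}
In one variable, the explicit control derived there is the Newton step multiplied by $1-(R/(R+f''))^{N+1}$. For $f=x^m$ it gives $x_{k+1}/x_k\ge(m-2)/(m-1)$ for all $R\ge0$ and $N$. Tuning these parameters therefore cannot make the convergence superlinear when $m\ge4$.

We use one stage of \eqref{ocp}, restrict the control to the range of a matrix $B$, and replace the control weight by a dither $\pm sv$:
\begin{align}
\min_{u\in\operatorname{range}B}\ \tfrac12[f(x+u+sv)+f(x+u-sv)].
\end{align}
Linearizing the optimality condition gives $u=-Kg$, where
\begin{align}
g=\tfrac12\sum_\pm\nabla f(x\pm sv),\quad H=\tfrac12\sum_\pm\nabla^2f(x\pm sv),\quad K=B(B'HB)^{-1}B'. \label{gHK}
\end{align}

\begin{remark}
For $f=(x-x_*)^4$ and $v=1$ we have $H=f''(x)+R$ and $g=f'(x)+R(x-x_*)$, with $R=12s^2$. The dither acts as a weight that pulls toward the unknown minimizer, whereas the weight in \eqref{ocp} pulls toward the current state.
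\end{remark}

For the analysis in Sections II and III, take $x_*=0$ and $f(0)=0$. Every $m(v)$ is even. Since $2f(s(u+v))\le f(2su)+f(2sv)$, the set $\{0\}\cup\{v:m(v)\ge m\}$ is a subspace for each $m$. Hence there are finitely many contact orders $m_1<\dots<m_n$, with corresponding subspaces
\begin{align*}
\mathbb R^d=F_1\supsetneq\dots\supsetneq F_n\supsetneq F_{n+1}=\{0\}.
\end{align*}
By extending complements successively, we can split the columns of the identity into nonempty groups $J_1,\dots,J_n$ such that $U_j=\operatorname{range}[J_1\cdots J_j]$ satisfies $U_j\oplus F_{j+1}=\mathbb R^d$. Put $U_0=\{0\}$ and $E_j=U_j\cap F_j$, so that $U_j=E_1\oplus\dots\oplus E_j$. Let $G_j$ be the basis matrix of $E_j$ for which $G_j-J_j$ has columns in $U_{j-1}$.

Write $z_{[k]}$ for the component of $z$ in $E_k$. For $0<t<1$ define
\begin{align*}
w_k=1/m_k,\qquad \|z\|_t=\max_k t^{-w_k}|z_{[k]}|.
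\end{align*}
Norms of matrices are taken column by column. In Sections II and III, $a\ls b$ and $a=O(b)$ mean that $|a|\le Cb$ for all small $t$, where $C$ depends only on $f$, on fixed choices such as the groups above, and on the constants in the hypotheses. Note that $|z|\ls\|z\|_t$, and that each derivative of $f$ is bounded near $0$.

\begin{lemma}\label{normal}
Under Assumption \ref{ass} the following hold.

(a) Near $0$, $f(x)$ lies between two positive multiples of $\max_k|x_{[k]}|^{m_k}$.

(b) If $\|x\|_t\ls1$, then $|D^\nu f(x)[z_1,\dots,z_\nu]|\ls t\|z_1\|_t\cdots\|z_\nu\|_t$ for each fixed $\nu$.

(c) For each $i$ there is an integer vector $a_i$ for which the matrix $D^{m_i}f(0)[(G_ia_i)^{m_i-2},G_i,G_i]$ is invertible. Here a power denotes a repeated argument.
\end{lemma}

\begin{proof}
Use the columns of $G_1,\dots,G_n$ as a basis, and give weight $w_k$ to the coordinates of $E_k$. Let $\delta_t$ multiply $E_k$ by $t^{w_k}$. Every point is an average of $d$ points on the axes, so convexity gives $0\le f(\delta_ty)\ls t$ for bounded $y$. The Taylor series of $f$ therefore has no monomial of weight below $1$, since otherwise its part of lowest weight would violate this bound.

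Expand $\partial^\alpha f$ at $0$ with remainder $O(|x|^{m_n})=O(t)$. This gives $|\partial^\alpha f(x)|\ls t^{1-w\cdot\alpha}$, where $w\cdot\alpha$ is the weight of $x^\alpha$, and (b) follows.

Moreover, $t^{-1}f(\delta_ty)$ converges locally uniformly to the part $P(y)$ of weight $1$, which is thus a nonnegative convex polynomial. Its zero set is convex and contains the whole line through $0$ and any other of its points, so it is a subspace. Being invariant under $\delta_t$, this subspace is spanned by its intersections with the $E_k$. But $m(v)=m_k$ on $E_k\setminus\{0\}$, so $P$ is positive there. Hence $P>0$ away from $0$, which gives (a).

On $E_i$, $P$ is the Taylor form of degree $m_i$. It grows superlinearly, so its gradient is surjective. By Sard's theorem its Hessian determinant is a nonzero polynomial, which is nonzero at some integer point. This gives (c).
\end{proof}

Convexity makes two kinds of mixed derivatives smaller than (b) predicts.

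\begin{lemma}\label{mixed}
Let $m=m_i$, $r=t^{w_i}$ and $\|x\|_t\ls1$. Let $v_1,v_2,\dots$ be bounded vectors with $\|v_\nu\|_t\ls1/r$.

(a) If $r\le\rho\le1$, $\|z\|_t,\|\tilde z\|_t\ls1$ and $|z|,|\tilde z|\ls\rho$, then
$|D^{m+1}f(x)[v_1,\dots,v_{m-1},z,\tilde z]|\ls r\rho$.

(b) If $e,z$ are bounded and $\|e\|_t\ls r^{-5/4}$, then
$|D^mf(x)[v_1,\dots,v_{m-2},e,z]|\ls r\|z\|_t+r^{1/4}$.
\end{lemma}

\begin{proof}
By polarization we may take all $v_\nu=v$, and $\tilde z=z$ in (a). Put $H_s=D^2f(x+sv)\succeq0$, and recall that $t=r^m$.

(a) Let $T$ be the derivative in question. Taylor's formula and Lemma \ref{normal}(b) give
\begin{align*}
0\le H_s[z,z]=\sum_{\nu\le m-2}O(|s|^\nu r^{m-\nu})+\frac{s^{m-1}T}{(m-1)!}+O(|s|^m\rho^2).
\end{align*}
Take $s=\pm cr/\rho$, with a small constant $c$ that keeps $x+sv$ near $0$. As $m-1$ is odd, we obtain $|T|\ls r^2/|s|+|s|\rho^2\ls r\rho$.

(b) For $|s|\le s_0=r^{1/2}$, the same expansion gives
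\begin{align*}
H_s[e,e]&\ls\sum_{\nu\le m-3}s_0^\nu r^{m-\nu-5/2}+s_0^{m-2}\ls s_0^{m-2},\\
H_s[z,z]&\ls s_0^{m-2}(r^2\|z\|_t^2+s_0).
\end{align*}
By Cauchy--Schwarz, $|H_s[e,z]|\ls s_0^{m-2}(r\|z\|_t+r^{1/4})$. The Taylor polynomial of degree $m-2$ of $s\mapsto H_s[e,z]$ obeys the same bound on $[-s_0,s_0]$, since the remainder is $O(s_0^{m-1})$. Equivalence of norms on polynomials of this degree bounds its leading coefficient as claimed.
\end{proof}

\section{The proposed algorithm and convergence analysis}

A \emph{profile} consists of a splitting $J_1,\dots,J_n$ of the columns of the identity, even integers $2\le m_1<\dots<m_n$, and integer vectors $a_1,\dots,a_n$ of matching sizes. Here the number of groups is arbitrary. A profile is \emph{correct} if it has the properties described in Section II, including Lemma \ref{normal}(c). There are countably many profiles, and at least one is correct.

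Fix a profile and $t\in(0,1)$. Given $x$ and matrices $B_i,\dots,B_j$, \emph{probe $i$} computes \eqref{gHK} with $B=B_i$, $v=B_ia_i$ and $s=t^{3w_i/4}$. It then sets
\begin{align}
x\leftarrow x-Kg,\qquad B_l\leftarrow(I-KH)B_l\quad(i<l\le j). \label{probe}
\end{align}
A probe takes two evaluations and $O(d^3)$ arithmetic operations.

\medskip\noindent{\bf Cycle} (input $x,t$; output $x$):\\
1). Set $B_l=J_l$ and $j=n$, and apply probes $1,\dots,n$. Store the matrices $B_l^{(h)}$, $l\ge h$, that are present just before probe $h$.\\
2). Put $w=w_j$, and let $h$ be the least index with $w_h\le9w$. Load $B_l=B_l^{(h)}$ for $h\le l\le j$, and apply probes $h,\dots,j$ to the current $x$.\\
3). Replace $j$ by the largest index with $w_j>6w/5$ and return to 2). If there is no such index, stop.
\medskip

Successive values of $w$ have ratio greater than $6/5$, and $(6/5)^{13}>9$. Each index is thus probed at most $13$ times in step 2), and a cycle takes at most $28n$ evaluations.

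A \emph{trial} at $x$ sets $t=|\nabla f(x)|$ and performs seven cycles, replacing $t$ by $t^{5/4}$ after each. It \emph{succeeds} if all points lie in $\Omega$, all inverses exist, and the output $x^+$ satisfies
\begin{align}
f(x^+)\le f(x),\qquad|\nabla f(x^+)|\le|\nabla f(x)|^2. \label{test}
\end{align}
For $b=0,\dots,\lceil\log_2d\rceil$, let list $b$ be a sequence of profiles with at most $2^b$ groups in which each such profile occurs infinitely often. Each list has a pointer, initially at its first entry.

\medskip\noindent{\bf Algorithm 1}: for $k=0,1,\dots$, while $\nabla f(x_k)\ne0$:\\
1). If $|\nabla f(x_k)|<1$, run a trial at $x_k$ with the current profile of list $b$, for $b=0,1,\dots$ in turn. After a failure, advance the pointer of that list. At the first success, put $x_{k+1}=x^+$ and end the iteration.\\
2). If no trial has succeeded, put $x_{k+1}=x_k+u$ with $u=-(RI+\nabla^2f(x_k))^{-1}\nabla f(x_k)$. Here $R$ is the first of $1,2,4,\dots$ for which $x_k+u\in\Omega$ and $f(x_k+u)\le f(x_k)+\frac12\nabla f(x_k)'u$.
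\medskip

Step 2) is the terminal step of the recursion in \cite{zw}, with a backtracked weight.

We now analyze a cycle with a correct profile. Just before probe $i$, each $B_l-J_l$ has columns in $U_{i-1}$. So for $i\le l\le j$ there is a unique matrix $V_l$ with columns in $\operatorname{range}[B_i\cdots B_l]$ such that $V_l-G_l$ has columns in $U_{i-1}$. In particular $V_i=B_i$. Since $(I-KH)B_i=0$, the probe replaces $V_l$ by $(I-KH)V_l$ for $l>i$.

\begin{lemma}\label{stable}
Suppose that the profile is correct and the input of the cycle satisfies $\|x\|_t\ls1$. For small $t$ all probes are defined, and throughout the cycle
\begin{align}
\|x\|_t\ls1,\qquad\|V_l\|_t\ls t^{-w_l}. \label{adm}
\end{align}
At probe $i$, put $m=m_i$, $r=t^{w_i}$ and $c=(m-2)!/s^{m-2}$. Then $cB'HB$ has a bounded inverse. For each column $b$ of $B$ and each vector $z$,
\begin{align}
c\,b'g&=D^{m-1}f(x)[v^{m-2},b]+O(r^{3/2}), \label{gest}\\
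c\,b'Hz&=D^mf(x)[v^{m-2},b,z]+O(r^{3/2}\|z\|_t). \label{Hest}
\end{align}
\end{lemma}

\begin{proof}
Initially $V_l=G_l$, so \eqref{adm} holds. Assume it before a probe, and expand $Df(x\pm sv)[b]$ in $s$ with remainder $O(s^m)$. The odd terms cancel in the average. By Lemma \ref{normal}(b), the term of degree $\nu\le m-4$ is $O(s^\nu r^{m-1-\nu})$. After multiplication by $c$, the total error is $O(r^3/s^2+s^2)=O(r^{3/2})$. This proves \eqref{gest}. The same expansion of $D^2f(x\pm sv)[b,z]$ proves \eqref{Hest}.

As $t\to0$, \eqref{adm} forces $x\to0$ and $B\to G_i$. Hence $cB'HB$ tends to the invertible matrix of Lemma \ref{normal}(c). Also $cB'g=O(r)$ and $cB'HV_l=O(t^{w_i-w_l})$, so the update preserves \eqref{adm}. Reloaded matrices satisfy \eqref{adm} because they did so when they were stored.
\end{proof}

\begin{lemma}\label{cycle}
Under the hypotheses of Lemma \ref{stable}, the output of the cycle satisfies $\|x\|_\tau\ls1$, where $\tau=t^{5/4}$.
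\end{lemma}

\begin{proof}
Consider one execution of step 2), and put $\rho=t^w$. Assume that at its start $|x_{[k]}|\ls\tau^{w_k}$ for $k>j$. The probes leave these components unchanged. We show that at its end
\begin{align}
|x_{[k]}|\ls\tau^{w_k}+\rho^{3/2}\qquad(k\le j). \label{goal}
\end{align}
Since $\rho^{3/2}\le\tau^{w_k}$ when $w_k\le6w/5$, the lemma then follows by induction over the executions.

Let $x^\circ=\sum_{k>j}x_{[k]}$, so that $\|x^\circ\|_\tau\ls1$ and $|x-x^\circ|\ls\rho$. For $h\le l\le j$ put $\eta_l=\rho^{3/2}+t^{(9w-w_l)/2}$. For $h\le i\le l\le j$,
\begin{align}
\min\{\eta_i,t^{w_i/4}\}&\le2\rho^{3/2}, \label{f1}\\
\eta_it^{(w_i-w_l)/2}&\le\eta_l, \label{f2}\\
\rho^{1/2}t^{w_i-w_l}&\le\rho^{3/2}+\tau^{w_i-w_l}. \label{f3}
\end{align}
For \eqref{f1}, distinguish whether $w_i\ge6w$. For \eqref{f3}, distinguish whether $w_i-w_l\ge w$.

We claim that the following hold before probe $i$.
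\begin{itemize}
\item[(I)] For $i\le l\le j$, $V_l=V_l^\circ+O(\eta_l)$, where $V_l^\circ$ has columns in $U_l$ and $\|V_l^\circ\|_\tau\ls\tau^{-w_l}$.
\item[(II)] Write $x_{[l]}=G_ly_l$ and $\omega=\sum_{l=i}^jV_ly_l$. Then $\zeta=x-x^\circ-\omega\in U_{i-1}$ satisfies $|\zeta_{[k]}|\ls\tau^{w_k}+\rho^{3/2}$.
\end{itemize}
By \eqref{adm} we always have $\|\omega\|_t,\|\zeta\|_t\ls1$. For $i=h$ both claims follow from \eqref{adm}, with $V_l^\circ=G_l$, because $w_k>9w$ for $k<h$. Assume them for $i$, and use the notation of Lemma \ref{stable}.

\emph{Propagation of (I).} Let $l>i$. The probe subtracts $B\Gamma$ from $V_l$, where $\Gamma=(B'HB)^{-1}B'HV_l$. Let $z$ be a column of $V_l$. Apply Lemma \ref{mixed}(a) to $t^{w_l}z$ and $x-x^\circ$ along the segment from $x^\circ$ to $x$. Together with \eqref{Hest}, this gives
\begin{align}
c\,b'Hz=D^mf(x^\circ)[v^{m-2},b,z]+O(\rho^{1/2}t^{w_i-w_l}). \label{move}
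\end{align}
Insert the decompositions (I) of $v$, $b$ and $z$. Replacing $z$ by $z^\circ$ costs $O(\eta_l)$. The term with only circled arguments is $O(\tau^{w_i-w_l})$, by Lemma \ref{normal}(b) with $\tau$ in place of $t$. The terms with two or more errors from $v,b$ are $O(\eta_i^2)$.

Each remaining term contains exactly one error $\theta$, which satisfies $|\theta|\ls\eta_i$ and $\|\theta\|_t\ls1/r$. Such a term is $O(\eta_i)$. For a second bound, split $\theta$ in two. Its components with $w_k>5w_i/4$ are $O(r^{1/4})$. Lemma \ref{mixed}(b), with $\tau$ in place of $t$, applies to the sum of the others. The term is therefore also $O(\tau^{w_i-w_l}+r^{1/4})$. By \eqref{f1}, \eqref{f3} and \eqref{move},
\begin{align*}
|\Gamma|\ls\tau^{w_i-w_l}+\eta_l+\eta_i^2.
\end{align*}
We also know that $|\Gamma|\ls t^{w_i-w_l}$, and \eqref{f2} gives $\min\{\eta_i^2,t^{w_i-w_l}\}\le\eta_l$. Thus $\Gamma=\Gamma^\circ+O(\eta_l)$ with $|\Gamma^\circ|\ls\tau^{w_i-w_l}$. By \eqref{f2} again, $B\Gamma=V_i^\circ\Gamma^\circ+O(\eta_l)$. So (I) persists with $V_l^\circ-V_i^\circ\Gamma^\circ$.

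\emph{Propagation of (II).} By \eqref{gest} and Taylor's formula,
\begin{align*}
c\,b'g=D^{m-1}f(x^\circ)[v^{m-2},b]+D^mf(x)[v^{m-2},b,\omega+\zeta]+O(\rho^{3/2}).
\end{align*}
The first term is $O(r)$ by \eqref{adm} and $O(\tau^{w_i}+\eta_i)$ by (I). By \eqref{f1} it is $O(\tau^{w_i}+\rho^{3/2})$. The contribution of $\zeta$ has the same bound by (II). That of $\omega$ is $c\,b'H\omega+O(r^{3/2})$ by \eqref{Hest}. Hence $Kg=KH\omega+B\beta$ with $|\beta|\ls\tau^{w_i}+\rho^{3/2}$, and the new value of $x-x^\circ$ is
\begin{align*}
(I-KH)\omega+(\zeta-B\beta).
\end{align*}
The first summand is the new $\omega$. By (I) and \eqref{f1},
$|(B\beta)_{[k]}|\ls\tau^{w_k}+\eta_i\tau^{w_i}+\rho^{3/2}\ls\tau^{w_k}+\rho^{3/2}$.
So (II) persists. After probe $j$ we have $\omega=0$, and (II) is \eqref{goal}.
\end{proof}

\begin{theorem}\label{upper}
Let $f$ satisfy Assumption \ref{ass} with $n$ distinct contact orders, and let $\{x\in\Omega:f(x)\le f(x_0)\}$ be compact. Then Algorithm 1 stops at $x_*$ or converges to it. In the latter case, for all sufficiently large $k$, iteration $k$ takes fewer than $800n$ evaluations and
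\begin{align*}
|\nabla f(x_{k+1})|\le|\nabla f(x_k)|^2.
\end{align*}
In particular, the order per evaluation is at least $2^{1/(800n)}$.
\end{theorem}

\begin{proof}
The values $f(x_k)$ do not increase, so the iterates stay in a compact set. The gradient is Lipschitz near this set. The accepted weights $R$ are therefore bounded, and step 2) decreases $f$ by at least a fixed multiple of $|\nabla f(x_k)|^2$. If step 2) occurs infinitely often, the gradients tend to zero along a subsequence. Otherwise they tend to zero by \eqref{test}. In both cases $f(x_k)\to0$ and $x_k\to0$.

Consider a trial with a correct profile at a point $x$ near $0$, and let $t=|\nabla f(x)|$. Convexity gives $f(x)\le t|x|$, so $\|x\|_t\ls1$ by Lemma \ref{normal}(a). Since $(5/4)^7>4.7$, Lemma \ref{cycle} gives $f(x^+)\ls t^{4.7}$. Parts (a) and (b) of Lemma \ref{normal} also give $|\nabla f|^2\ls f$ near $0$. Hence $|\nabla f(x^+)|\ls t^{2.35}$ and $t^2\ls f(x)$. The trial therefore succeeds once $x$ is close enough to $0$.

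List $b_*=\lceil\log_2n\rceil$ contains this profile infinitely often. Its pointer can thus advance only finitely many times. From then on, every iteration ends with a success in some list $b\le b_*$, and takes at most
\begin{align*}
\sum_{b\le b_*}(7\cdot28\cdot2^b+1)<800n
\end{align*}
evaluations. The claim about the order follows from $|x|^{m_n}\ls f(x)\le|\nabla f(x)||x|$.
\end{proof}

\begin{remark}
We have $n\le m_n/2$ and $n\le1+\dim\ker\nabla^2f(x_*)$. A bounded number of evaluations per doubling therefore suffices in every dimension under quartic growth, and for every degree of flatness when the rank defect is bounded.
\end{remark}

\begin{remark}
The constant $800$ has not been optimized. The theorem does not bound the time before the quadratic phase. That time depends on $f$, $d$ and $x_0$, and includes the search through the profiles.
\end{remark}

\section{Optimality of the convergence order}

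We now allow an evaluation to return all derivatives of order at most $p$, where $p\ge1$. We construct functions of $n\ge2$ variables for which, roughly speaking, each evaluation exposes only one coordinate of the minimizer. Put
\begin{align*}
q=p+1,\quad\lambda=(2q)^{3/n},\quad\gamma=\tfrac14\min\{\lambda-1,\tfrac12\},\quad\eps_k=\exp(-A\lambda^k),
\end{align*}
and
\begin{align*}
Q=W^3,\quad M_a=2Q(Q+a)\ \ (1\le a\le n),\quad L=n(qW+2),\quad\kappa=4nqW+1.
\end{align*}
The integer $W$ is chosen large in terms of $n,p$. Then $A$ is chosen large in terms of $n,p,W$. In this section, constants in $O(\cdot)$ depend only on $n,p$, and constants in $\ls$ depend only on $n,p,W$.

Let $y_a=x_a^{M_a}$ and $S=\sum_ay_a$. The \emph{weight} of $x^\alpha$ is $\sum_a\alpha_a/M_a$. A monomial is \emph{admissible} if its weight is at least $L$ and each $\alpha_a$ is either $0$ or at least $M_a$. Let $\mathcal A$ be the finite set of admissible monomials of weight below $L+1$. Every admissible monomial is a multiple of one in $\mathcal A$, as is seen by repeatedly lowering the exponent with the largest $\alpha_a/M_a$.

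Write $S^L=\sum_{X\in\mathcal A}\mu_XX$ with constants $\mu_X$, and put $U(x)=1+\sum_ax_a^2/(12n)$. We consider functions
\begin{align}
f(x)=\sum_{X\in\mathcal A}u_X(x)X(x-c),\qquad|c|_\infty\le\tfrac12, \label{family}
\end{align}
where each $u_X$ is holomorphic on the polydisc $|x|_\infty<2$ and real at real points.

\begin{lemma}\label{convex}
There is $\eta>0$, depending only on $n,p,W$, with the following property. If $|u_X-\mu_XU|\le\eta$ on the polydisc for all $X$, then on $(-1,1)^n$ the function \eqref{family} is convex and lies between $\frac12S(x-c)^L$ and $2S(x-c)^L$. Its minimizer is thus $c$, and its contact orders are $LM_1,\dots,LM_n$.
\end{lemma}

\begin{proof}
Put $z=x-c$ and $F=S(z)^L$. Since $S$ is convex and $L\ge3$, we have $(\partial_vF)^2\le\frac32F\,\partial_v^2F$. On the cube it follows that
\begin{align*}
2|\partial_vU\,\partial_vF|\le\tfrac12\partial_v^2F+3F(\partial_vU)^2\le\tfrac12\partial_v^2F+\frac{F|v|^2}{12n}.
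\end{align*}
Hence $\partial_v^2(UF)\ge\frac12\partial_v^2F+F|v|^2/(12n)$. This is at least a positive multiple of $\sum_a\Lambda_av_a^2$, where $\Lambda_a=S^L+S^{L-1}z_a^{M_a-2}$.

For $X\in\mathcal A$, the inequalities $|z_a|\le S^{1/M_a}$ give
\begin{gather*}
|X|\ls S^L,\qquad|\partial_aX|\ls S^{L-1}|z_a|^{M_a-1},\qquad|\partial_a^2X|\ls S^{L-1}z_a^{M_a-2},\\
|\partial_a\partial_bX|\ls S^{L-2}|z_a|^{M_a-1}|z_b|^{M_b-1}\quad(a\ne b).
\end{gather*}
With Cauchy's estimates for $u_X-\mu_XU$, we obtain $|f-UF|\ls\eta F$ and $|\partial_a\partial_b(f-UF)|\ls\eta\sqrt{\Lambda_a\Lambda_b}$. A small $\eta$ proves the lemma.
\end{proof}

Write $\phi\equiv\psi$ at a point if $\phi$ and $\psi$ are holomorphic there and their derivatives of order at most $p$ agree. The next interpolation bound does not require the points to be separated.

\begin{lemma}\label{interp}
Let $0<\delta<1$, and let at most $W$ points of $[-1/\delta,1/\delta]^s$ be given, where $s\le n$. Let $\phi$ be a real rational function. Suppose that at each point either $\phi\equiv0$, or $\phi$ is holomorphic with $|\phi|\le\beta$ on the closed polydisc of radius $\delta$ about it. Then $\phi\equiv P$ at all the points for a real polynomial $P$ of degree below $qW$ in each variable, with coefficients $\ls\beta\delta^{-2sqW}$.
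\end{lemma}

\begin{proof}
Let $O_a\subset\mathbb C$ be the union of the discs of radius $\delta/(2W)$ about the $a$-th coordinates of the points. Its components have diameter at most $\delta$. Put $\tilde\phi=\phi$ on those components of $O_1\times\dots\times O_s$ that contain a point of the second kind, and $\tilde\phi=0$ on the others. Then $|\tilde\phi|\le\beta$, and $\tilde\phi\equiv\phi$ at all the points.

Let $\pi_a$ be the monic polynomial with a $q$-fold root for the $a$-th coordinate of each point. Hermite's formula in each variable gives the polynomial
\begin{align*}
P(x)=\frac1{(2\pi\mathrm i)^s}\int_{\partial O_1\times\dots\times\partial O_s}\tilde\phi(z)\prod_a\frac{\pi_a(z_a)-\pi_a(x_a)}{\pi_a(z_a)(z_a-x_a)}\,dz,
\end{align*}
which agrees with $\tilde\phi$ modulo $\pi_1,\dots,\pi_s$. So $P\equiv\phi$ at the points, and we may take the real parts of its coefficients. On the contours $|\pi_a|\ge(\delta/2W)^{qW}$, and each divided difference has coefficients $\ls\delta^{-qW}$.
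\end{proof}

The main step is to conceal a shift of the minimizer. Let $\|\cdot\|$ be the supremum norm on the polydisc of radius $3$, and let $\mathbf e_i$ be the $i$-th coordinate vector.

\begin{lemma}\label{hide}
Let $z_1,\dots,z_k\in\mathbb R^n$ satisfy $\eps_j/2\le|z_j|_\infty\le2$. Fix $i$, put $O=\{j:y_i(z_j)>\frac34S(z_j)\}$, and assume
\begin{align}
\sum_{j\in O}\lambda^j\le\lambda^{k+1}/(4q). \label{own}
\end{align}
Put $\Delta=2\eps_{k+1}$. For each $X\in\mathcal A$ there are real polynomials $P_{XY}$ with $\|P_{XY}\|\ls\eps_k^\gamma$ such that
\begin{align}
X(x+\Delta\mathbf e_i)-X(x)\equiv\sum_{Y\in\mathcal A}P_{XY}(x)Y(x)\quad\text{at }z_1,\dots,z_k. \label{shift}
\end{align}
\end{lemma}

\begin{proof}
Let $X=x^\alpha$, and let $\Phi$ be the left side of \eqref{shift}. We may assume $\alpha_i\ge M_i$, since otherwise $\Phi=0$. Put $\eps=\eps_k$ and $S_j=S(z_j)\ge(\eps_j/2)^{M_n}$. Since $(\kappa+M_n)/M_1=1+O(1/Q)$, for large $W$ we have
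\begin{align}
\Delta+\eps^2\ls\eps^{3\gamma}(\eps^\kappa S_j)^{1/M_a}\qquad\text{for all }a,j. \label{scale}
\end{align}
Call $z_j$ \emph{recent} if $j>k-W$. Call a polynomial \emph{removable} if it is $\equiv\sum_YP_YY$ at all recent points, with $\|P_Y\|\ls\eps^{2\gamma}$. Steps 1--4 show that $\Phi$ is removable.

\emph{Step 1: a criterion.} A polynomial $\Psi$ is removable if, at each recent $z_j$,
\begin{align}
\Psi\equiv0,\quad\text{or}\quad|\Psi|\ls\eps^\kappa S_j^L\ \text{ on the polydisc of radius $\eps^2$ about }z_j. \label{crit}
\end{align}
Indeed, \eqref{scale} gives $|x_a|\ls S_j^{1/M_a}$ and $|S|\ge S_j/2$ on that polydisc. Lemma \ref{interp} applied to $\Psi/S^L$ then gives $\Psi\equiv PS^L$ with $\|P\|\ls\eps^{\kappa-4nqW}=\eps$.

\emph{Step 2: the points dominated by $x_i$.} We have $\Phi=X\sum_{\nu\ge1}\binom{\alpha_i}{\nu}(\Delta/x_i)^\nu$. By \eqref{scale}, the terms with $\nu>Q$ are $\ls\eps^{3\gamma Q}S_j^L$ on the polydiscs. They satisfy \eqref{crit}, because $3\gamma Q\ge\kappa$ for large $W$. Write the sum of the other terms as $X\psi(x_i)$.

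The polynomial
\begin{align*}
\iota(x_i)=\frac1{x_i}\Big[1-\prod_{j\in O,\ j>k-W}(1-x_i/z_{j,i})^q\Big]
\end{align*}
is $\equiv1/x_i$ at the recent points indexed by $O$. At these points $|z_{j,i}|^{-1}\ls\eps_j^{-2}$, so \eqref{own} gives $\Delta\|\iota\|\ls\eps_{k+1}^{1/2}\le\eps^{4\gamma}$. Let $\psi_0$ be $\psi$ with $1/x_i$ replaced by $\iota$. Then $\|\psi_0\|\ls\eps^{4\gamma}$, and $X\psi_0$ is removable. It remains to treat $X\psi_1$, where $\psi_1=\psi-\psi_0\equiv0$ at the recent points indexed by $O$.

\emph{Step 3: introducing a second variable.} It suffices to show that $Z\psi_1$ is removable for each $Z\in\mathcal A$ such that
\begin{align}
y_h^2y_o\text{ divides }Z\quad\text{for some }h\ne o\text{ with }i\in\{h,o\}. \label{pair}
\end{align}
To see this, choose $h$ maximizing $\alpha_h/M_h$, so that $\alpha_h/M_h\ge qW+2$. If $h\ne i$, then $X$ satisfies \eqref{pair} with $o=i$. If $h=i$, put
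\begin{align*}
T=(S-y_i)/y_i,\qquad\Pi=\prod_j(1-T/T(z_j))^q,
\end{align*}
where the product runs over the recent points with $j\notin O$ and $z_{j,i}\ne0$. Then $X\psi_1\Pi$ is a polynomial divisible by $x_i^q$. It is $\equiv0$ at every recent point, because of $\psi_1$, $\Pi$ or $x_i^q$. Each $T(z_j)$ in the product is at least $1/3$. So $X(1-\Pi)$ is a combination, with coefficients $\ls1$, of members of $\mathcal A$ that satisfy \eqref{pair} with $h=i$.

\emph{Step 4: interpolation in monomials of small weight.} Let $Z$ satisfy \eqref{pair}. Put $\theta=M_o/M_h-1$ and $\sigma=\operatorname{sign}\theta$, so that $1/(2Q)\le|\theta|\le n/Q$. Let $b=\lfloor1/\theta\rfloor-1$ if $\theta>0$, and $b=\lceil1/|\theta|\rceil$ if $\theta<0$. Define
\begin{align*}
\xi=x_o^{b+\sigma}/x_h^{b},\qquad\zeta=x_o^{b+1+\sigma}/x_h^{b+1}.
\end{align*}
Their exponents are $O(Q)$. Their weights are $(\sigma-b\theta)/M_o$ and $(\sigma-(b+1)\theta)/M_o$, which lie in $[0,2|\theta|/M_o]$. The exponent matrix has determinant $\pm1$, so $x_i$ is a Laurent monomial in $\xi,\zeta$.

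Call a recent point \emph{balanced} if $y_h,y_o\ge\eps^\kappa S_j$ there. At such a point,
\begin{align*}
|\xi|=(y_o/S_j)^{(b+\sigma)/M_o}(y_h/S_j)^{-b/M_h}S_j^{(\sigma-b\theta)/M_o},
\end{align*}
and similarly for $\zeta$. Hence $|\xi|,|\zeta|\in[2\delta,1/\delta]$ for a common $\delta=\eps^{O(W/Q)}$. On the bidisc of radius $\delta$ in $(\xi,\zeta)$, the modulus $|x_i|$ changes by at most a constant factor. So $|\psi_1|\ls\eps^{3\gamma}$ there, by \eqref{scale}. Lemma \ref{interp} gives a polynomial $P$ with $P(\xi,\zeta)\equiv\psi_1$ at the balanced points. For large $W$ its coefficients are
\begin{align*}
\ls\eps^{3\gamma-O(W^2/Q)}\le\eps^{2\gamma}.
\end{align*}

Multiplying $Z$ by a monomial of $P(\xi,\zeta)$ lowers neither its weight nor its exponent of $x_o$. It lowers the exponent of $x_h$ by $O(WQ)\le M_h$. Thus all monomials of $ZP(\xi,\zeta)$ are admissible and divisible by $y_hy_o$, and $ZP(\xi,\zeta)$ is removable.

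The polynomial $Z\psi_1-ZP(\xi,\zeta)$ is $\equiv0$ at the balanced points. At any other recent point, \eqref{scale} gives $|x_a|+\Delta\ls(\eps^\kappa S_j)^{1/M_a}$ on the polydisc of radius $\eps^2$, for $a=h$ or $a=o$. Count each factor $\Delta$ in $Z\psi$ as a factor $x_i$. Then every term has weight at least $L$ and contains at least $M_a$ factors $x_a$, so it is $\ls\eps^\kappa S_j^L$. Criterion \eqref{crit} applies. Hence $Z\psi_1$ is removable, and so is $\Phi$.

\emph{Step 5: the older points.} Let $\Phi_1=\sum_YP_YY$ be the polynomial just obtained, and put
\begin{align*}
\Phi_2=\Phi_1+(\Phi-\Phi_1)\Big[1-\prod_{j\le k-W}(1-S^L/S_j^L)^q\Big].
\end{align*}
Then $\Phi_2\equiv\Phi$ at all the points. The bracket equals $S^L$ times a polynomial of norm at most
\begin{align*}
\prod_{j\le k-W}\eps_j^{-2qLM_n}\le\eps^{-2qLM_n\lambda^{1-W}/(\lambda-1)}\le\eps^{-\gamma}.
\end{align*}
The last inequality holds for large $W$ because $LM_n=O(W^7)$. Since $\|\Phi-\Phi_1\|\ls\eps^{2\gamma}$, the polynomial $\Phi_2$ has the required form.
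\end{proof}

\begin{theorem}\label{lower}
Let $p\ge1$ and $d\ge n\ge2$. There is $A>0$ with the following property. Consider any deterministic method that evaluates all derivatives of order at most $p$ at adaptively chosen points $z_1,z_2,\dots$ of $\Omega=(-1,1)^d$. There is an analytic $f$ satisfying Assumption \ref{ass}, with exactly $n$ contact orders and with $\{f\le f(0)\}$ compact, on which
\begin{align*}
|z_k-x_*|\ge\tfrac12\exp\big(-A(2p+2)^{3k/n}\big)\qquad\text{for all }k.
\end{align*}
The order per evaluation is thus at most $(2p+2)^{3/n}$. The contact orders of $f$ depend only on $n$ and $p$.
\end{theorem}

\begin{proof}
It suffices to treat $d=n$, since adding $\sum_{a>n}x_a^{LM_1}$ creates no new contact order.

We construct functions $f_k$ of the form \eqref{family}, with centers $c_k$. Start from $c_0=0$ and $u_X=\mu_XU$. Query $k$ is answered with $f_k$. We maintain that $f_k$ agrees with all earlier answers, that $|c_k-c_{k-1}|_\infty\le2\eps_k$, and that $|z_k-c_k|_\infty\ge\eps_k$. For large $A$, the last two conditions imply
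\begin{align}
|z_j-c_k|_\infty\ge\eps_j-2\sum_{l>j}\eps_l\ge\eps_j/2\qquad(j\le k). \label{far}
\end{align}

Suppose that $f_k$ is given and the method chooses $z_{k+1}$. Put $\Delta=2\eps_{k+1}$. The bound \eqref{far} also holds for each candidate center $c_k+\Delta\mathbf e_i$. Let $O_i$ be the set $O$ of Lemma \ref{hide} for the index $i$ and the points $z_j-c_k-\Delta\mathbf e_i$. By \eqref{scale}, the shift changes $y_i$ and $S$ by $\ls\eps_k^{3\gamma}S$. So $j\in O_i$ implies $y_i>S/2$ at $z_j-c_k$, and the sets $O_i$ are disjoint.

Let $b=\lfloor n/2\rfloor\ge n/3$. At least $n/2$ of the sets $O_i$ contain no index above $k-b$. Since $\lambda^b\ge2q$ and $\lambda-1\ge(3/n)\ln4>4/n$, one of them satisfies
\begin{align*}
\sum_{j\in O_i}\lambda^j\le\frac2n\cdot\frac{\lambda^{k+1-b}}{\lambda-1}\le\frac{\lambda^{k+1}}{4q}.
\end{align*}
Fix this $i$. If $|z_{k+1}-c_k|_\infty\ge\eps_{k+1}$, keep the function and its center. Otherwise put $c_{k+1}=c_k+\Delta\mathbf e_i$, which is at distance at least $\eps_{k+1}$ from $z_{k+1}$ in the maximum norm. Apply Lemma \ref{hide} about $c_{k+1}$, with $P_{XY}=0$ if $k=0$, and replace each $u_Y$ by
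\begin{align*}
u_Y(x)+\sum_{X\in\mathcal A}u_X(x)P_{XY}(x-c_{k+1}).
\end{align*}
By \eqref{shift}, the resulting function $f_{k+1}$ is $\equiv f_k$ at $z_1,\dots,z_k$.

At step $k$ the coefficients change by $\ls\eps_k^\gamma\max_X\sup|u_X|$. For large $A$ they therefore converge uniformly on the polydisc and stay within $\eta$ of their initial values. The centers converge to a point $x_*$ with $|x_*|_\infty\le3\eps_1$. Lemma \ref{convex} applies to the limit $f$, and its two-sided bound shows that $\{f\le f(0)\}$ is compact for large $A$. The function $f$ agrees with every answer, so the method produces the same points when run on $f$. Letting $k\to\infty$ in \eqref{far} completes the proof.
\end{proof}

\begin{remark}
Take $p=2$ and $d\ge n\ge2$. Over the problems of Theorem \ref{upper} with $n$ contact orders, the best order per evaluation that a deterministic method can guarantee lies between $2^{1/(800n)}$ and $216^{1/n}$. Derivatives of any fixed higher order reduce the worst-case cost of a doubling by at most a factor that depends only on that order.
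\end{remark}

\section{Conclusion}
For smooth convex objectives with finite contact orders, replacing the control weight by a dither restores quadratic convergence at a singular minimizer. Asymptotically, the number of evaluations needed for one doubling of the correct digits is proportional to the number of distinct contact orders. One algorithm attains this without knowing the orders, and no deterministic method of fixed derivative order does better in the worst case by more than a constant factor. The best constant, the effect of randomization and the effect of rounding errors remain open.

\begin{thebibliography}{99}
\bibitem{schroder} E.~Schr\"oder, ``Ueber unendlich viele Algorithmen zur Aufl\"osung der Gleichungen,'' \emph{Math. Ann.}, vol.~2, pp.~317--365, 1870.
\bibitem{zw} H.~Zhang and H.~Wang, ``Optimization methods rooting in optimal control,'' arXiv preprint, Dec. 2023.
\bibitem{lfqy} D.-H.~Li, M.~Fukushima, L.~Qi, and N.~Yamashita, ``Regularized Newton methods for convex minimization problems with singular solutions,'' \emph{Comput. Optim. Appl.}, vol.~28, pp.~131--147, 2004.
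\bibitem{rb} Q.~Rebjock and N.~Boumal, ``Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions,'' arXiv:2303.00096, 2023.
\bibitem{lw} C.-p.~Lee and S.~J.~Wright, ``Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions,'' arXiv:2602.10470, 2026.
\bibitem{dn} N.~Doikov and Yu.~Nesterov, ``Local convergence of tensor methods,'' \emph{Math. Program.}, vol.~193, pp.~315--336, 2022.
\bibitem{wlhc} K.~Welzel, Y.~Liu, R.~A.~Hauser, and C.~Cartis, ``Local convergence of adaptively regularized tensor methods,'' arXiv:2510.25643, 2025.
\bibitem{lvz} A.~Leykin, J.~Verschelde, and A.~Zhao, ``Newton's method with deflation for isolated singularities of polynomial systems,'' \emph{Theoret. Comput. Sci.}, vol.~359, pp.~111--122, 2006.
\bibitem{kkz} M.~Karapetyants, V.~Kolmogorov, and J.~Zapata, ``A superlinear arclength endgame for corank-one singular polynomial systems,'' arXiv:2607.06329, 2026.
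\bibitem{schulz} H.~Schulz, ``Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms,'' \emph{Indiana Univ. Math. J.}, vol.~40, pp.~1267--1275, 1991.
\bibitem{zs} G.~Zames and N.~A.~Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~21, pp.~660--667, 1976.
\bibitem{hs} M.~R.~Hestenes and E.~Stiefel, ``Methods of conjugate gradients for solving linear systems,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~409--436, 1952.
\bibitem{bww} R.~Brent, S.~Winograd, and P.~Wolfe, ``Optimal iterative processes for root-finding,'' \emph{Numer. Math.}, vol.~20, pp.~327--341, 1973.
\bibitem{ny} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}
\end{document}
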